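\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Lf}{L_{\varphi}}
\newcommand{\Lt}{L_{\theta}}
\newcommand{\cf}{\bar{\varphi}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\Vt}{\tilde{V}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\Bt}{\tilde{B}}
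\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ORRL}{\textup{\texttt{ORRL-MNL}}}
\newcommand{\RRL}{\textup{\texttt{RRL-MNL}}}
\newcommand{\UCRL}{\textup{\texttt{UCRL-MNL+}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis of Randomized Exploration\\
with Multinomial Logistic Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning in which transitions follow a
\emph{multinomial logistic} (MNL) model. The main theorem of Cho, Hwang, Lee
and Oh (2024) states that their randomized algorithm \ORRL{} has frequentist
regret $\Ot(d^{3/2}H^{3/2}\sqrt T+\kappa^{-1}d^2H^2)$, for feature dimension
$d$, horizon $H$, $T$ steps and curvature constant $\kappa$. We give a short,
self-contained proof of this bound for the same algorithm. It has two
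ingredients. First, the randomized value function is optimistic \emph{in
expectation}, even after truncation, so the pessimism part of the regret is a
supermartingale. Second, the squared error of the online estimator satisfies a
one-step inequality whose exponential moment is computed by a change of
measure, so no mix loss or Gaussian integral is needed. The proof also shows
that two Gaussian samples per step suffice and that the regularization
parameter need not grow with $d$.
\end{abstract}

\section{Introduction}

In \emph{reinforcement learning} (RL) with a large state space, the transition
law is often described by a few parameters acting on known features. The MNL
model of Hwang and Oh~\cite{hwang} does this through a softmax, so every
parameter gives a probability distribution. Its curvature is measured by a
constant $\kappa$ that can be very small, and it is desirable to keep
$\kappa^{-1}$ out of the leading term of the regret. Cho et al.~\cite{cho}
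designed a randomized algorithm for this purpose, \ORRL{}, whose cost per
episode does not grow with time. Its regret bound, their Theorem~2, is the
main result of that paper.

The analysis in~\cite{cho} takes fifteen lemmas, together with arguments
carried over from a second algorithm. Two parts are especially demanding. One
is the confidence bound for the online estimator, which passes through the
predictions of an auxiliary Gaussian mixture. Later work~\cite{lee25,zhang25}
shortened this part but kept the mixture. The other is exploration. One first
argues that the estimated value is optimistic with constant probability, and
then converts this into a regret bound using an independent copy of the noise
and a worst-case noise sequence~\cite{zanette}. This suggests a question:

\begin{center}
\emph{Can the regret of \ORRL{} be bounded using only the iterates\\
and value functions that the algorithm computes?}
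\end{center}

We show that it can. The contributions are the following.
\begin{itemize}
\item We prove that the mean of the randomized value function is at least the
optimal value (Lemma~\ref{lem:opt}). This replaces both the stochastic
optimism argument and the separate bound on pessimism. It holds for every
sample size $M\ge2$.
\item We prove a $\kappa$-free confidence bound from one projection inequality
and one likelihood ratio (Lemma~\ref{lem:conc}).
\item We deduce the full regret bound with explicit constants
(Theorem~\ref{thm:main}). The only results quoted are the inequalities of
Ville and Azuma--Hoeffding and a Gaussian tail bound.
\end{itemize}
Appendix~\ref{app:related} compares the proof with earlier ones and credits
the ideas it borrows.

\section{Problem Setting}

An episodic \emph{Markov decision process} (MDP) has states $\Scal$, actions
$\Acal$, horizon $H$, transition kernels $P_1,\dots,P_H$ and rewards
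$r(s,a)\in[0,1]$. Write $P_hV(s,a)=\sum_{s'}P_h(s'\mid s,a)V(s')$. The value
of a policy $\pi$ and the optimal values are given by
$V^\pi_{H+1}=V^*_{H+1}=0$ and
\[
V^\pi_h(s)=(r+P_hV^\pi_{h+1})(s,\pi_h(s)),\qquad
Q^*_h=r+P_hV^*_{h+1},\qquad V^*_h(s)=\max_aQ^*_h(s,a).
\]
As usual, maxima over actions are taken to be attained, with ties broken by a
fixed measurable rule. In episode $k$ the agent sees an initial state $s^k_1$
and then follows a policy $\pi^k$. After $K$ episodes, or $T=KH$ steps, its
regret is
\[
\Regret(K)=\sum_{k=1}^K(V^*_1-V^{\pi^k}_1)(s^k_1).
\]

\subsection{MNL-MDPs}

\begin{assumption}[MNL-MDP~\cite{hwang}]\label{as:mnl}
Each pair $(s,a)$ has a known set $\Scal_{s,a}$ of at most $\Ucal$ reachable
states, with known features $\varphi(s,a,s')\in\RR^d$. For unknown transition
cores $\theta^*_1,\dots,\theta^*_H$ we have $P_h=P_{\theta^*_h}$, where
\[
P_\theta(s'\mid s,a)=
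\frac{\exp(\varphi(s,a,s')^\top\theta)}
{\sum_{\tilde s\in\Scal_{s,a}}\exp(\varphi(s,a,\tilde s)^\top\theta)},
\qquad s'\in\Scal_{s,a}.
\]
The features are normalized so that each $\Scal_{s,a}$ contains a state
$\dot s$ with $\varphi(s,a,\dot s)=0$.
\end{assumption}

\subsection{Assumptions}

\begin{assumption}[Boundedness]\label{as:bdd}
All features have Euclidean norm at most $\Lf$, and every $\theta^*_h$ lies in
$\Theta=\{\theta\in\RR^d:\|\theta\|_2\le\Lt\}$, where $\Lf,\Lt>0$.
\end{assumption}

\begin{assumption}[Known reward]\label{as:rew}
The agent is given $r$.
\end{assumption}

\begin{assumption}[Curvature]\label{as:kappa}
For some $\kappa\in(0,1]$, we have
$P_\theta(s'\mid s,a)P_\theta(\tilde s\mid s,a)\ge\kappa$ for all
$\theta\in\Theta$, all $(s,a)$ and all distinct $s',\tilde s\in\Scal_{s,a}$.
\end{assumption}

\paragraph{Discussion of assumptions}
This is the setting of~\cite{cho}. The normalization $\varphi(s,a,\dot s)=0$
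is a convention of~\cite[Remark~1]{hwang}. It is not displayed among the
assumptions of~\cite{cho}, but it is used there to bound the Hessian from
below (in the proof of their Lemma~1), and both of their regret proofs rely on
that bound. It can always be arranged by subtracting a reference feature,
which leaves every $P_\theta$ unchanged and at most doubles $\Lf$.
Appendix~\ref{app:limit} shows that the algorithm needs it. We take
$\Ucal\ge2$, since otherwise the transitions are known. As in~\cite{cho},
asymptotic notation treats $\Lf$ and $\Lt$ as constants, and $\Ot$ hides
logarithmic factors.

\section{Randomized Exploration for MNL-MDPs}

\subsection{Algorithm: \texorpdfstring{\ORRL}{ORRL-MNL}}

We recall the algorithm of~\cite{cho}. Write $\|x\|_A^2=x^\top Ax$.

\paragraph{Online transition core estimation}
Let $\ell_{k,h}(\theta)=-\log P_\theta(s^k_{h+1}\mid s^k_h,a^k_h)$. The
estimator is the mirror descent scheme of Zhang and Sugiyama~\cite{zhang23}:
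\begin{equation}\label{eq:update}
\begin{aligned}
\Bt_{k,h}&=B_{k,h}+\eta\nabla^2\ell_{k,h}(\theta^k_h),\\
\theta^{k+1}_h&=\argmin_{\theta\in\Theta}\
\frac1{2\eta}\|\theta-\theta^k_h\|^2_{\Bt_{k,h}}
+\theta^\top\nabla\ell_{k,h}(\theta^k_h),\\
B_{k+1,h}&=B_{k,h}+\nabla^2\ell_{k,h}(\theta^{k+1}_h).
\end{aligned}
\end{equation}

\paragraph{Randomized value function}
The centralized feature is
$\cf_\theta(s,a,s')=\varphi(s,a,s')
-\sum_{\tilde s}P_\theta(\tilde s\mid s,a)\varphi(s,a,\tilde s)$.
Given noise vectors $\xi^{(1)}_{k,h},\dots,\xi^{(M)}_{k,h}$, the bonus is the
sum of a random term and a quadratic term,
\begin{align*}
Z_{k,h}(s,a)&=\sum_{s'\in\Scal_{s,a}}P_{\theta^k_h}(s'\mid s,a)
\max_{m\le M}\cf_{\theta^k_h}(s,a,s')^\top\xi^{(m)}_{k,h},\\
b_{k,h}(s,a)&=3H\beta_k^2\max_{s'\in\Scal_{s,a}}
\|\varphi(s,a,s')\|^2_{B_{k,h}^{-1}}.
\end{align*}
Starting from $\Vt^k_{H+1}=0$, the algorithm sets
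\begin{equation}\label{eq:value}
\Qt^k_h=\min\big\{r+P_{\theta^k_h}\Vt^k_{h+1}+Z_{k,h}+b_{k,h},\,H\big\},
\qquad \Vt^k_h(s)=\max_a\Qt^k_h(s,a).
\end{equation}

\begin{algorithm}[ht]
\caption{\ORRL{} (Cho et al.~\cite{cho})}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\eta$, $\lambda$, $(\beta_k)$, $(\sigma_k)$, $M$.
Start from $\theta^1_h=0$ and $B_{1,h}=\lambda I$ for all $h$.
\FOR{$k=1,\dots,K$}
\STATE See $s^k_1$. Draw independent
$\xi^{(m)}_{k,h}\sim\Ncal(0,\sigma_k^2B_{k,h}^{-1})$ for $m\le M$, $h\le H$,
and form \eqref{eq:value}.
\FOR{$h=1,\dots,H$}
\STATE Play $a^k_h=\pi^k_h(s^k_h)\in\argmax_a\Qt^k_h(s^k_h,a)$, see
$s^k_{h+1}$, and apply \eqref{eq:update}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bound of \texorpdfstring{\ORRL}{ORRL-MNL}}

\begin{theorem}[Regret bound of \ORRL]\label{thm:main}
Let Assumptions~\ref{as:mnl}--\ref{as:kappa} hold and let $\delta\in(0,1)$.
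Run Algorithm~\ref{alg} with any $M\ge2$, $\eta\ge3+6\Lf\Lt$ and
$\lambda\ge2\eta^2\Lf^2$, and with
\[
\beta_k=3\sqrt{\lambda\Lt^2+12\eta^2d\log k+2\eta\log(3H/\delta)},
\qquad \sigma_k=H\beta_k.
\]
Put $\Lambda=3d\log(K+1)$ and $\gamma=\sqrt d+\sqrt{2\log(3MT/\delta)}$. With
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Regret(K)\le2\gamma\beta_KH^2\sqrt{K\Lambda}
+6\kappa^{-1}\beta_K^2H^2\Lambda+2H\sqrt{2T\log(3/\delta)}.
\end{equation}
In particular, if $\eta=\Ot(1)$, $\lambda=\Ot(d)$ and $M=\Ot(1)$, then
\[
\Regret(K)=\Ot\big(d^{3/2}H^{3/2}\sqrt T+\kappa^{-1}d^2H^2\big).
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:main}}
Theorem~2 of~\cite{cho} asserts this rate for $\sigma_k=H\beta_k$ and
$M=\lceil1-\log(H\Ucal)/\log\Phi(1)\rceil$, where $\Phi$ is the standard
normal distribution function. It specifies the other parameters by their
orders: $\eta=\Ocal(\log\Ucal)$, $\lambda=\Ocal(\Lf^2d\log\Ucal)$ and
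$\beta_k=\Ocal(\sqrt d\log\Ucal\log(kH))$, with $\delta$ suppressed. That $M$
is at least $2$. Taking $\eta=3+6\Lf\Lt$ and any admissible $\lambda$ of the
stated order therefore recovers their theorem. One may also take $M=2$ and
$\lambda=2\eta^2\Lf^2$. Then $\Ucal$ enters neither the parameters nor the
leading term of~\eqref{eq:main}. Two is the smallest sample size for which the
algorithm randomizes at all, because $M=1$ gives $Z_{k,h}=0$.

The proof also avoids a gap in the earlier one. Lemmas~9 and~20
of~\cite{cho} show that, with constant probability, the Bellman errors have
the right sign along \emph{one fixed} trajectory. Their Lemmas~6 and~18 apply
this to an \emph{average} over all trajectories of the optimal policy, which
does not follow. The distinction matters: Appendix~\ref{app:limit} gives a
counterexample to the bound stated for their other algorithm, \RRL{}. An
inequality between expectations, by contrast, is preserved by averaging.

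\paragraph{Proof Sketch of Theorem~\ref{thm:main}}
Split the regret of episode $k$ into the pessimism part $V^*_1-\Vt^k_1$ and
the estimation part $\Vt^k_1-V^{\pi^k}_1$. One update raises the scaled
squared error of $\theta^k_h$ by at most a log-likelihood ratio plus a small
remainder, so Ville's inequality gives a confidence ellipsoid
(Lemma~\ref{lem:conc}). Inside it, let $\varepsilon$ be the part of the
prediction error that the quadratic bonus does not cover. Then at least
$\varepsilon$ of room remains between the true backup and the truncation level
(Lemma~\ref{lem:pred}). The random bonus is never negative, and it is at least
$2\varepsilon$ with probability at least one half. So the truncated backup is
never more than $\varepsilon$ too low, and half of the time it is at least
$\varepsilon$ too high. Induction gives $\EE\Vt^k_1\ge V^*_1$
(Lemma~\ref{lem:opt}). The estimation part telescopes into bonuses and
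martingale differences, and one application of the Azuma--Hoeffding inequality
handles both parts. Appendix~\ref{app:proof} contains the complete proof.

\paragraph{Optimistic exploration extension}
Cho et al.\ also give a deterministic variant, \UCRL{}, and the same argument
yields their bound for it (Appendix~\ref{app:ucb}).

\begin{corollary}\label{cor:ucb}
With the assumptions and the parameters $\eta,\lambda,\beta_k$ of
Theorem~\ref{thm:main}, \UCRL{} satisfies~\eqref{eq:main} with $\gamma=1$,
with probability at least $1-\delta$. For $\eta=\Ot(1)$ and $\lambda=\Ot(d)$
this is $\Ot(dH^{3/2}\sqrt T+\kappa^{-1}d^2H^2)$.
\end{corollary}

\section{Conclusions}

The regret bound of \ORRL{} follows from two one-step inequalities,
\eqref{eq:drift} for the estimator and \eqref{eq:onestep} for the truncated
backup. With these in hand, the rest is the standard analysis of an optimistic
algorithm, with one extra supermartingale difference per episode.

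\appendix

\section{Related Work}\label{app:related}

The shortest earlier route to Theorem~\ref{thm:main} that we know of is the
argument of~\cite{cho} with its confidence bound replaced by that
of~\cite{lee25}. Table~\ref{tab} compares it with the present proof.

\begin{table}[ht]
\centering\small
\caption{The steps of the two analyses.}\label{tab}
\smallskip
\begin{tabular}{p{0.16\textwidth}p{0.42\textwidth}p{0.32\textwidth}}
\toprule
Step & Earlier route~\cite{cho,lee25} & This paper\\
\midrule
Concentration & Reduction to cumulative losses, Gaussian mixture, bound on its
excess loss, Ville & One-step inequality, Ville\\
Prediction error & Taylor expansion with the softmax Hessian &
$e^x\ge1+x$\\
Optimism & Constant probability, by union bounds over steps and next states &
In expectation, by induction\\
Pessimism & Independent and worst-case noise, second telescoping argument &
No separate argument\\
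Sum of bonuses & Two Gram matrices, recentering of features & One trace sum\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{RL with MNL function approximation}
The model is from~\cite{hwang}. The algorithm, the target bound and the split
into pessimism and estimation are taken from~\cite{cho}, who adapt feature
centralization from~\cite{lee24}. Li et al.~\cite{li} concurrently removed
$\kappa^{-1}$ from the leading term for optimistic algorithms, and Boudart et
al.~\cite{boudart} later obtained variance-dependent bounds. Neither paper
analyzes randomized exploration.

\paragraph{Randomized exploration}
Frequentist analyses usually rest on optimism with constant
probability~\cite{abeille17,russo,zanette}, sometimes boosted by taking the
best of several samples~\cite{agrawal,oh19,ishfaq}. Comparing sampled and
optimal values in expectation is familiar from Bayesian
analyses~\cite{osband13,osband16}, where the expectation also averages over
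the unknown MDP. In Lemma~\ref{lem:opt} the MDP is fixed, and the work lies in
passing the expectation through the concave truncation.

\paragraph{Online confidence bounds}
The projection inequality that opens the proof of Lemma~\ref{lem:conc} is the
one used for the online Newton step~\cite{hazan}. It gave $\kappa$-dependent
confidence sets in~\cite{zhang16,oh21}. Bounds free of $\kappa$ for the
update~\eqref{eq:update} are due to~\cite{zhang23,lee24}. The closest
precedents for our proof are~\cite{lee25,zhang25}, which apply Ville's
inequality to the likelihood ratio of a Gaussian mixture and take $\lambda$ of
order at least $d$; see also~\cite{lee26}. We keep their use of a likelihood
ratio and Ville's inequality, but take the ratio at the current iterate and
put the estimation error inside the supermartingale. Lemma~\ref{lem:tilt} is a
form of the known self-concordance estimates~\cite{bach,faury,abeille21}, and
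the determinant argument in Lemma~\ref{lem:step} is the usual elliptical
potential argument~\cite{abbasi}. Both are proved below.

\section{Notations \& Definitions}\label{app:notation}

\paragraph{Local notation}
Once a pair $(s,a)$ is fixed, we regard $\varphi$ and $\cf_\theta$ as
functions on $\Scal_{s,a}$ and $P_\theta$ as a distribution on it. We write
$P_\theta g$ or $P_\theta[g]$ for the mean of a function $g$. The covariance
$\Sigma_\theta=P_\theta[\cf_\theta\cf_\theta^\top]$ satisfies
\begin{equation}\label{eq:var}
x^\top\Sigma_\theta x=\min_{t\in\RR}P_\theta[(\varphi^\top x-t)^2]
\le\Lf^2\|x\|_2^2 .
\end{equation}
Once $(k,h)$ is fixed as well, we drop these indices from
$B,\Bt,\beta,Z,b,\xi^{(m)}$ and put
\begin{gather*}
P=P_{\theta^*_h},\qquad \Ph=P_{\theta^k_h},\qquad \cf=\cf_{\theta^k_h},\qquad
\Sigma=\Sigma_{\theta^k_h},\qquad \Delta=\theta^*_h-\theta^k_h,\\
f=\|\cf\|_{B^{-1}}^2,\qquad \tau=\Ph f=\tr(B^{-1}\Sigma),\qquad
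c_g=\Ph[g\cf].
\end{gather*}
The value of $\tau$ at the visited pair $(s^k_h,a^k_h)$ is denoted by
$\tau_{k,h}$. At that pair,
$\nabla\ell_{k,h}(\theta)=-\cf_\theta(s^k_{h+1})$ and
$\nabla^2\ell_{k,h}(\theta)=\Sigma_\theta$. Completing the square
in~\eqref{eq:update} gives
\begin{equation}\label{eq:proj}
\theta^{k+1}_h=\Pi\big(\theta^k_h+\eta\Bt^{-1}\cf(s^k_{h+1})\big),
\qquad \Bt=B+\eta\Sigma,
\end{equation}
where $\Pi$ is the projection onto $\Theta$ in the norm $\|\cdot\|_{\Bt}$.
Since $\Theta$ is convex, $\Pi$ does not increase the distance, in this norm,
to any point of $\Theta$. Finally, $x^+=\max\{x,0\}$.

\paragraph{Filtration}
Let $\Fcal_{k,0}$ contain everything up to the observation of $s^k_1$, before
the noise of episode $k$ is drawn. For $1\le h\le H$, let $\Fcal_{k,h}$
contain in addition all the noise of episode $k$ and its trajectory up to
$(s^k_h,a^k_h)$.

\paragraph{Good events}
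Let $\Ecal_k\in\Fcal_{k,0}$ be the event that
$\|\theta^*_h-\theta^k_h\|_{B_{k,h}}\le\beta_k/3$ for all $h$. Let $\Gcal$ be
the event that $\|\xi^{(m)}_{k,h}\|_{B_{k,h}}\le\gamma\sigma_k$ for all
$k\le K$, $h\le H$ and $m\le M$.

\section{Detailed Regret Analysis for \texorpdfstring{\ORRL}{ORRL-MNL}
(Theorem~\ref{thm:main})}\label{app:proof}

The assumptions and parameters of Theorem~\ref{thm:main} are in force
throughout.

\subsection{Concentration of Estimated Transition Core}

\begin{lemma}[Change of parameter]\label{lem:tilt}
Fix $(s,a)$ and $\theta,v\in\RR^d$, and suppose that $|\varphi^\top v|\le y$
on $\Scal_{s,a}$. Put $u=\cf_\theta^\top v$ and $\psi=\log P_\theta[e^u]$, so
that $P_{\theta+v}=e^{u-\psi}P_\theta$ pointwise. Then
\begin{enumerate}
\item[(a)] $e^{-2y}P_\theta\le P_{\theta+v}\le e^{2y}P_\theta$ and
$e^{-2y}\Sigma_\theta\preceq\Sigma_{\theta+v}\preceq e^{2y}\Sigma_\theta$;
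\item[(b)] $\|v\|^2_{\Sigma_\theta}/(2+2y)\le\psi\le y^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\psi$ lies between $\min u$ and $\max u$, which differ by at most
$2y$. This gives the first half of~(a), and the second half follows from the
identity in~\eqref{eq:var}. The function $t\mapsto\log P_\theta[e^{tu}]$ and
its derivative vanish at $0$, and its second derivative is the variance of
$\varphi^\top v$ under $P_{\theta+tv}$. Thus
\[
\psi=\int_0^1(1-t)\,\|v\|^2_{\Sigma_{\theta+tv}}\,dt .
\]
This variance is at most $y^2$. By~(a), it is at least
$e^{-2ty}\|v\|^2_{\Sigma_\theta}\ge(1-t)^{2y}\|v\|^2_{\Sigma_\theta}$.
Integrating proves~(b).
\end{proof}

\begin{lemma}[Step size and potential]\label{lem:step}
Fix $(k,h)$, take the visited pair, and put $v=\theta^{k+1}_h-\theta^k_h$.
Then $f\le2/\eta^2$ on $\Scal_{s^k_h,a^k_h}$, and
\[
\|v\|_\Sigma^2\le f(s^k_{h+1}),\qquad
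\tfrac12\Sigma\preceq B_{k+1,h}-B_{k,h}\preceq2\Sigma,\qquad
\sum_{i=1}^k\tau_{i,h}\le3d\log(k+1).
\]
\end{lemma}

\begin{proof}
Since $B\succeq\lambda I$, we have $f\le4\Lf^2/\lambda\le2/\eta^2$.
By~\eqref{eq:proj} and $\theta^k_h\in\Theta$,
$\lambda\|v\|_2^2\le\|v\|_{\Bt}^2\le\eta^2f(s^k_{h+1})$. Hence
\[
\|v\|_\Sigma^2\le\Lf^2\|v\|_2^2\le\tfrac12f(s^k_{h+1})\le\eta^{-2}\le\tfrac19 .
\]
Lemma~\ref{lem:tilt}(a) with $y=1/3$ now gives the matrix inequalities,
because $e^{2/3}<2$. As $\tau\le1$,
\[
\frac{\det B_{k+1,h}}{\det B_{k,h}}
\ge\det\big(I+\tfrac12B^{-1/2}\Sigma B^{-1/2}\big)
\ge1+\frac\tau2\ge e^{\tau/3}.
\]
Multiply over the first $k$ episodes, and note that
$B_{k+1,h}\preceq(\lambda+k\Lf^2)I\preceq(k+1)\lambda I$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta/3$, the event $\Ecal_k$ holds for every
$k$.
\end{lemma}

\begin{proof}
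Fix $(k,h)$ and take the visited pair. Put $v=\theta^{k+1}_h-\theta^k_h$,
$w=\|\Delta\|_\Sigma$, $u=\cf^\top\Delta$ and $\psi=\log\Ph[e^u]$. In the next
two displays, $\cf$, $u$ and $f$ are evaluated at $s^k_{h+1}$.
By~\eqref{eq:proj} and $\theta^*_h\in\Theta$,
\[
\|\Delta-v\|^2_{\Bt}\le\|\Delta-\eta\Bt^{-1}\cf\|^2_{\Bt}
\le\|\Delta\|_B^2+\eta w^2-2\eta u+\eta^2f .
\]
Lemma~\ref{lem:step} gives $B_{k+1,h}\preceq\Bt-(\eta-2)\Sigma$ and
$\|\Delta-v\|^2_\Sigma\ge w^2-2w\sqrt f$. Lemma~\ref{lem:tilt}(b), applied to
$\Delta$ with $y=2\Lf\Lt$, gives $3w^2\le(6+12\Lf\Lt)\psi\le2\eta\psi$.
Therefore
\begin{align}
\|\Delta-v\|^2_{B_{k+1,h}}-\|\Delta\|^2_B
&\le2w^2+2\eta w\sqrt f-2\eta u+\eta^2f\notag\\
&\le3w^2-2\eta u+2\eta^2f
\;\le\;2\eta\,(\psi-u+\eta f).\label{eq:drift}
\end{align}
Given $\Fcal_{k,h}$, the state $s^k_{h+1}$ has law $P=e^{u-\psi}\Ph$. Since
$\eta f\le1$ and $e^x\le1+2x$ on $[0,1]$,
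\[
P[e^{\psi-u+\eta f}]=\Ph[e^{\eta f}]\le1+2\eta\tau\le e^{2\eta\tau}.
\]
For fixed $h$, it follows that
\[
N_k=\exp\Big(\frac1{2\eta}\|\theta^*_h-\theta^k_h\|^2_{B_{k,h}}
-2\eta\sum_{i<k}\tau_{i,h}\Big)
\]
is a supermartingale for $(\Fcal_{k,h})_{k\ge1}$, with
$N_1\le\exp(\lambda\Lt^2/(2\eta))$. By Ville's inequality, with probability at
least $1-\delta/(3H)$ we have $N_k\le3HN_1/\delta$ for all $k$. Taking
logarithms and using Lemma~\ref{lem:step},
\[
\|\theta^*_h-\theta^k_h\|^2_{B_{k,h}}
\le\lambda\Lt^2+12\eta^2d\log k+2\eta\log(3H/\delta)=(\beta_k/3)^2 .
\]
A union bound over $h$ finishes the proof.
\end{proof}

\subsection{Bound on Prediction Error}

The first bound in the next lemma is of the usual kind. The second is what
lets us handle the truncation.

\begin{lemma}[Prediction error]\label{lem:pred}
On $\Ecal_k$, for every $h$, every $(s,a)$ and every
$g:\Scal_{s,a}\to[0,H]$,
\[
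\Ph g-Pg-b\le\min\Big\{\frac\beta3\|c_g\|_{B^{-1}},\ Pg\Big\}.
\]
\end{lemma}

\begin{proof}
Put $y=\frac\beta3\max_{s'}\|\varphi(s')\|_{B^{-1}}$, so that
$|\varphi^\top\Delta|\le y$ and $b=27Hy^2$. Apply Lemma~\ref{lem:tilt} with
$\theta=\theta^k_h$ and $v=\Delta$. Since $1-e^x\le-x$ and $g\ge0$,
\[
\Ph g-Pg=\Ph[(1-e^{u-\psi})g]\le\psi\,\Ph g-c_g^\top\Delta
\le\frac{Hy^2}2+\frac\beta3\|c_g\|_{B^{-1}},
\]
which gives the first bound. If $y\le1/3$, then $\Ph g\le2Pg$ by
Lemma~\ref{lem:tilt}(a). If $y>1/3$, then $\Ph g\le H\le b$. In either case
the second bound holds.
\end{proof}

\subsection{Optimism in Expectation}

Fix $(k,h)$, $(s,a)$ and $g:\Scal_{s,a}\to[0,H]$. A maximum is at least any
convex combination, so at every next state
\[
\max_{m\le M}\cf^\top\xi^{(m)}\ge
\cf^\top\xi^{(2)}+\frac gH\,\cf^\top(\xi^{(1)}-\xi^{(2)}).
\]
Average under $\Ph$, use $\Ph\cf=0$, and repeat with the two samples
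exchanged. The result is
\begin{equation}\label{eq:bonus}
Z\ge\frac1H\big|c_g^\top(\xi^{(1)}-\xi^{(2)})\big|\ge0 .
\end{equation}
In particular the bonus is never negative, so $0\le\Vt^k_h\le H$ for every
realization of the noise.

\begin{lemma}[Optimism in expectation]\label{lem:opt}
On $\Ecal_k$, we have $\EE[\Vt^k_1(s)\mid\Fcal_{k,0}]\ge V^*_1(s)$ for every
state $s$.
\end{lemma}

\begin{proof}
Condition on $\Fcal_{k,0}$, so that expectations are over the noise of episode
$k$. We first show that for every $h$, every $(s,a)$ and every fixed
$g:\Scal_{s,a}\to[0,H]$,
\begin{equation}\label{eq:onestep}
\EE\big[(\Ph g-b-Z)^+\big]\le Pg .
\end{equation}
Put $\varepsilon=\Ph g-Pg-b$, so that the random variable
in~\eqref{eq:onestep} is $X=(Pg+\varepsilon-Z)^+$. If $\varepsilon\le0$, then
$X\le Pg$ because $Z\ge0$. Suppose that $\varepsilon>0$. The variable
$c_g^\top(\xi^{(1)}-\xi^{(2)})/H$ is a centered Gaussian with standard
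deviation $\sqrt2\beta\|c_g\|_{B^{-1}}$, which is at least
$3\sqrt2\varepsilon$ by Lemma~\ref{lem:pred}. Its density is thus at most
$1/(6\sqrt\pi\varepsilon)$, and~\eqref{eq:bonus} gives
\[
\PP(Z<2\varepsilon)\le\frac2{3\sqrt\pi}<\frac12 .
\]
Lemma~\ref{lem:pred} also gives $\varepsilon\le Pg$, so
$X\le Pg-\varepsilon$ whenever $Z\ge2\varepsilon$. Since
$X\le Pg+\varepsilon$ always, \eqref{eq:onestep} follows.

Now consider the shortfall from the largest possible remaining reward,
\[
g_h=(H-h+1-\Vt^k_h)^+\in[0,H].
\]
We claim that $\EE g_h\le H-h+1-V^*_h$ pointwise. Both sides vanish for
$h=H+1$. Assume the claim for $h+1$, fix $s$, and let $a$ maximize
$Q^*_h(s,\cdot)$. Since $\Vt^k_{h+1}\ge H-h-g_{h+1}$ and
$H\ge r(s,a)+H-h$, the definition~\eqref{eq:value} gives
\[
\Vt^k_h(s)\ge\Qt^k_h(s,a)\ge r(s,a)+H-h-(\Ph g_{h+1}-b-Z)^+ .
\]
As $r(s,a)\le1$, this implies
$g_h(s)\le1-r(s,a)+(\Ph g_{h+1}-b-Z)^+$. The function $g_{h+1}$ depends only
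on the noise of steps $h+1,\dots,H$, which is independent of the noise of step
$h$. We may therefore condition on $g_{h+1}$ and apply~\eqref{eq:onestep}:
\[
\EE g_h(s)\le1-r(s,a)+P[\EE g_{h+1}]
\le1-r(s,a)+H-h-PV^*_{h+1}=H-h+1-V^*_h(s).
\]
This proves the claim. Finally, $\EE\Vt^k_1\ge H-\EE g_1\ge V^*_1$.
\end{proof}

\subsection{Bound on Estimation Part}

\begin{lemma}[Bellman error]\label{lem:est}
On $\Ecal_k\cap\Gcal$, for every $h$,
\[
\big(\Qt^k_h-r-P_h\Vt^k_{h+1}\big)(s^k_h,a^k_h)\le
e_{k,h}:=2\gamma H\beta_k\sqrt{\tau_{k,h}}
+6\kappa^{-1}H\beta_k^2\tau_{k,h}.
\]
\end{lemma}

\begin{proof}
Take the visited pair and $g=\Vt^k_{h+1}$. By~\eqref{eq:value} and
Lemma~\ref{lem:pred}, the left side is at most
$Z+\frac\beta3\|c_g\|_{B^{-1}}+2b$. We have
$\Ph\|\cf\|_{B^{-1}}\le\sqrt\tau$ by Jensen's inequality. Hence
$\|c_g\|_{B^{-1}}\le H\sqrt\tau$, and $Z\le\gamma H\beta\sqrt\tau$ on $\Gcal$
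by Cauchy--Schwarz. To bound $b$, write the variance $\tau$ as a sum over
pairs and keep only the pair $\{s',\dot s\}$. For every $s'\ne\dot s$,
Assumption~\ref{as:kappa} gives
\[
\tau=\frac12\sum_{x,x'\in\Scal_{s^k_h,a^k_h}}\Ph(x)\Ph(x')
\|\varphi(x)-\varphi(x')\|^2_{B^{-1}}\ge\kappa\|\varphi(s')\|^2_{B^{-1}}.
\]
Thus $b\le3\kappa^{-1}H\beta^2\tau$. Add the three bounds and use
$\gamma\ge1$.
\end{proof}

\subsection{Regret Bound of \texorpdfstring{\ORRL}{ORRL-MNL}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D^k_h=\Vt^k_h-V^{\pi^k}_h$, which takes values in $[-H,H]$, and define
\[
\zeta_{k,0}=\mathbf 1_{\Ecal_k}\,(V^*_1-\Vt^k_1)(s^k_1),\qquad
\zeta_{k,h}=P_hD^k_{h+1}(s^k_h,a^k_h)-D^k_{h+1}(s^k_{h+1})
\quad(1\le h\le H).
\]
Note that $\zeta_{k,H}=0$. For $0\le h<H$, the variable $\zeta_{k,h}$ is
$\Fcal_{k,h+1}$-measurable, $|\zeta_{k,h}|\le2H$, and
$\EE[\zeta_{k,h}\mid\Fcal_{k,h}]\le0$. The last property is
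Lemma~\ref{lem:opt} when $h=0$, and it holds with equality when $h\ge1$. By
the Azuma--Hoeffding inequality for these $T$ variables, with probability at
least $1-\delta/3$,
\begin{equation}\label{eq:azuma}
\sum_{k=1}^K\sum_{h=0}^{H-1}\zeta_{k,h}\le2H\sqrt{2T\log(3/\delta)} .
\end{equation}
Given $\Fcal_{k,0}$, each vector $\sigma_k^{-1}B_{k,h}^{1/2}\xi^{(m)}_{k,h}$
is standard Gaussian. The Gaussian tail bound and a union bound over $MT$
vectors give $\PP(\Gcal)\ge1-\delta/3$. Together with Lemma~\ref{lem:conc},
this shows that~\eqref{eq:azuma}, $\Gcal$ and all the $\Ecal_k$ hold
simultaneously with probability at least $1-\delta$.

On this event, Lemma~\ref{lem:est} and the greedy choice of $a^k_h$ give
$D^k_h(s^k_h)\le e_{k,h}+\zeta_{k,h}+D^k_{h+1}(s^k_{h+1})$. Therefore
\[
\Regret(K)=\sum_{k=1}^K\big(\zeta_{k,0}+D^k_1(s^k_1)\big)
\le\sum_{k=1}^K\sum_{h=1}^He_{k,h}+\sum_{k=1}^K\sum_{h=0}^{H-1}\zeta_{k,h}.
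\]
For each $h$, Lemma~\ref{lem:step} gives $\sum_k\tau_{k,h}\le\Lambda$, and so
$\sum_k\sqrt{\tau_{k,h}}\le\sqrt{K\Lambda}$. Since $\beta_k\le\beta_K$, we
obtain~\eqref{eq:main}. Under the stated orders of $\eta$, $\lambda$ and $M$,
each of $\beta_K^2$, $\gamma^2$ and $\Lambda$ is $\Ot(d)$. The last assertion
follows because $H^2\sqrt K=H^{3/2}\sqrt T$.
\end{proof}

\section{Optimistic Exploration Extension}\label{app:ucb}

\UCRL{} replaces $Z$ in~\eqref{eq:value} by the deterministic quantity
$Z'=H\beta\,\Ph\|\cf\|_{B^{-1}}$ and truncates after maximizing over actions.
The order of truncation does not affect the state values, and an action that
is greedy before truncation is also greedy after it.

\begin{proof}[Proof of Corollary~\ref{cor:ucb}]
For every $g$ with values in $[0,H]$ we have
$\beta\|c_g\|_{B^{-1}}\le Z'\le H\beta\sqrt\tau$. The lower bound keeps the
values in $[0,H]$, and with Lemma~\ref{lem:pred} it gives~\eqref{eq:onestep}
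directly. The upper bound gives Lemma~\ref{lem:est} on $\Ecal_k$ with
$\gamma=1$. The rest of Appendix~\ref{app:proof} applies unchanged.
\end{proof}

\section{Auxiliary Lemmas}

These are the three textbook inequalities used above.

\begin{lemma}[Ville]
If $(N_k)_{k\ge1}$ is a nonnegative supermartingale and $x>0$, then
$\PP(\sup_kN_k\ge x)\le\EE N_1/x$.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $X_1,\dots,X_n$ be adapted to a filtration $(\Fcal_i)$, with $|X_i|\le c$
and $\EE[X_i\mid\Fcal_{i-1}]\le0$. Then
$\PP(\sum_iX_i>c\sqrt{2nt})\le e^{-t}$ for all $t>0$.
\end{lemma}

\begin{lemma}[Gaussian tail]
If $G\sim\Ncal(0,I_d)$, then $\PP(\|G\|_2>\sqrt d+\sqrt{2t})\le e^{-t}$ for
all $t>0$.
\end{lemma}

\section{Limitations}\label{app:limit}

Like~\cite{cho}, we require the MNL model to be exact. The two examples below
mark further limits of the statement. Neither is used in its proof.

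\paragraph{The features must be normalized}
Take $d=1$, two states that are both reachable from every pair, and two
actions. Let $\varphi(s,0,\cdot)=1$, $\varphi(s,1,\cdot)=0$, $r(s,0)=0$ and
$r(s,1)=1/2$. Every assumption except the normalization holds, with
$\kappa=1/4$. All centralized features vanish, so $B_{k,h}=\lambda$ and
$Z_{k,h}=0$. Once $3\beta_k^2\ge\lambda$, we have
$\Qt^k_H(s,0)=H>1/2=\Qt^k_H(s,1)$, and each episode has regret at least $1/2$.

\paragraph{The proof does not extend to \RRL}
The other randomized algorithm of~\cite{cho} uses a matrix $A_{k,h}$, equal to
$\lambda I$ plus $\kappa/2$ times the sum of $\varphi\varphi^\top$ over all
features of the pairs visited at step $h$ before episode $k$. In place of
$Z+b$ in~\eqref{eq:value}, it adds $\max_m\hat\varphi^\top\xi^{(m)}$. Here
$\xi^{(m)}\sim\Ncal(0,\sigma_k^2A_{k,h}^{-1})$, and $\hat\varphi$ is the
feature of $(s,a)$ with the largest $A_{k,h}^{-1}$-norm. This bonus can be
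very negative, while values are truncated only from above. Theorem~1
of~\cite{cho} states regret $\Ot(\kappa^{-1}d^{3/2}H^{3/2}\sqrt T)$. For $H=2$
and $\Lf=1$ it prescribes $\lambda=1$ and $M=6$, and the $\sigma_k$ chosen in
its proof is at least $\sqrt d$ in the example below.

\begin{proposition}\label{prop:rrl}
There is an absolute constant $c>0$ with the following property. For every
sufficiently large $d$, some instance satisfies
Assumptions~\ref{as:mnl}--\ref{as:kappa} with $H=2$, $\Lf=\Lt=1$, $\Ucal=d$
and $\kappa=d^{-2}$, and on it \RRL{} with $\lambda=1$, $M=6$ and any
$\sigma_k\ge\sqrt d$ has $\Regret(K)=K$ for $K=\lfloor e^{cd}\rfloor$, with
probability at least $1-e^{-cd}$.
\end{proposition}

\begin{proof}
Use states $s_0,z,x_1,\dots,x_d$, actions $0,1$ and $\theta^*_h=0$. The reward
is $1$ at each $x_i$ and $0$ elsewhere. Every episode starts at $s_0$, where
action $0$ leads to $z$ and action $1$ has reachable set $\{x_1,\dots,x_d\}$.
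The state $z$ is absorbing, and from $x_i$ both actions have reachable set
$\{z,x_i\}$. All features are zero, except that $\varphi(x_i,a,x_i)$ is the
$i$th standard basis vector. The assumptions hold for $d\ge3$, and playing
action $0$ at $s_0$ has regret $1$.

Suppose that action $0$ was played at $s_0$ in all episodes before $k$. Then
$A_{k,2}=I$. The estimated values of actions $0$ and $1$ at $s_0$ are
respectively
\[
0\qquad\text{and}\qquad\frac1d\sum_{i=1}^d\min\{1+\sigma_kG_i,\,2\},
\]
where the $G_i$ are independent maxima of six standard Gaussians. Let
$q=\PP(G_i\le-1)=\Phi(-1)^6$. By Lemma~\ref{lem:azuma}, at least $qd/2$
indices have $G_i\le-1$, except with probability at most $e^{-q^2d/8}$. The
second value is then at most $2-q\sqrt d/2$, which is negative for large $d$,
so action $0$ is played again. A union bound over the $K$ episodes proves the
claim with $c=q^2/16$.
\end{proof}

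On these instances the stated bound is $\mathrm{poly}(d)\sqrt K=o(K)$, so it
does not hold for \RRL{} as written. The example needs very large $d$ and says
nothing about performance on small problems. The rate itself is attained by
\ORRL{}. This follows from Theorem~\ref{thm:main}, because $\Regret(K)\le T$
and $\min\{T,\kappa^{-1}d^2H^2\}\le\kappa^{-1/2}dH\sqrt T$.

\end{document}
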